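\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\target}{\overline{\nabla}f}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Bounding the Error of Ensemble Hypergradients:\\
One Comparison for Both Bias and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based hyperparameter optimization (HPO) estimates a hypergradient from
a split of the data. The main theorem of Zhou, Shu, Liu and Meng
(arXiv:2602.17947) bounds the mean squared error of an average over $U$ splits
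by a squared bias plus a variance term proportional to $1/U$. We show that this
theorem is false as stated, even for $U=1$, so it has no proof at full strength.
We then give a short, self-contained proof of a corrected theorem. One
comparison between two runs of gradient descent yields both the bias and the
variance, for any collection of splits and in any dimension. The corrected bound
involves two additional constants, and neither can be removed. Its dependence on
the sample sizes and on the splits is sharp. For disjoint splits, under explicit
conditions on the constants, it implies the original inequality.
\end{abstract}

\section{Introduction}

The performance of a learning algorithm depends on its hyperparameters, and when
there are many of them they are usually tuned by gradient methods. The
underlying problem is the bilevel program
\[
\min_{\lambda\in\R^p}\hat{\mathcal R}^{val}(\lambda,\theta^*(\lambda)),
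\qquad
\theta^*(\lambda)=\operatorname*{argmin}_{\theta\in\R^r}
\hat{\mathcal R}^{tr}(\lambda,\theta).
\]
The gradient $G^*$ of its objective is called the hypergradient. It is
approximated by iterative differentiation (ITD) or by approximate implicit
differentiation (AID). For fixed data, Grazzi et al.~\cite{grazzi20} bounded the
error of both methods.

Zhou, Shu, Liu and Meng~\cite{zhou} let the data be random. They average the
estimates from $U$ splittings into an ensemble hypergradient $\widehat G$, and
compare it with $\target=\E G^*$ through
\begin{equation}\label{eq:bv}
\E\nm{\widehat G-\target}^2
=\underbrace{\nm{\E\widehat G-\target}^2}_{\text{Bias}^2}
+\underbrace{\E\nm{\widehat G-\E\widehat G}^2}_{\text{Variance}}.
\end{equation}
Their main result, Theorem 10, bounds this error for ITD. Theorem 14 is the
counterpart for AID, and Theorems 8 and 12 are the cases $U=1$. The argument
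takes the bias from~\cite{grazzi20} and an expanded formula for the ITD estimate
from~\cite{ji}, and makes a separate variance calculation for each algorithm.

Our aim is a simpler proof. Because the stated inequalities are false, what we
prove is a corrected theorem and not the original statement.
Table~\ref{tab:compare} shows how the variance terms differ.

\begin{table}[ht]
\centering
\caption{Variance terms for ITD, with $m$ training and $n$ validation samples
per splitting and $N$ samples in total. The constants $a,b$ are given in
\eqref{eq:ab}. Those claimed in~\cite{zhou} are $a_0=\sqrt2M(1+L/\mu)$ and
$b_0=\sqrt2M$.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
 & Splittings & Variance term\\
\midrule
Claimed in~\cite{zhou} & random, one dataset & $(a_0^2/m+b_0^2/n)/U$\\
\midrule
Proved here & disjoint & $(a^2/m+b^2/n)/U$\\
 & random, one dataset & $(a^2/m+b^2/n)/U+(1-1/U)(a+b)^2/N$\\
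 & $U$-fold & $(a+b)^2/N$\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.

(1) We give one-dimensional counterexamples to the four theorems above. They
show which changes to the statement are unavoidable
(Proposition~\ref{prop:false}).

(2) We prove the corrected bound (Theorem~\ref{thm:itd}) by using one elementary
comparison twice. Comparing ITD with a run that starts at the solution gives the
bias. Comparing it with a run in which one sample is averaged out gives the
variance. The proof occupies Appendices~\ref{app:aux} and~\ref{app:itd}. It
imports no hypergradient estimate and needs no expanded formula. AID requires no
further variance calculation (Theorem~\ref{thm:aid}).

(3) We give conditions under which the ITD inequality of~\cite{zhou} holds with
its own constants (Corollary~\ref{cor:original}). We also give one problem that
attains our variance bound within a factor of $4$ for every collection of
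splittings.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the
counterexamples and the error bounds. Section~\ref{sec:design} evaluates the
bounds for common splitting schemes, and Section~\ref{sec:instance} shows their
sharpness. Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}

We write $\nm{\cdot}$ for the Euclidean or spectral norm. For a random vector or
matrix $X$, let $\nm X_2=(\E\nm X^2)^{1/2}$. For a random vector, let
$\Var X=\nm{X-\E X}_2^2$.

\subsection{Data Splittings}

The dataset $\mathcal D=(z_1,\dots,z_N)$ consists of independent copies of a
sample $z$. A \emph{splitting} is a pair $(T,V)$ of disjoint subsets of
$\{1,\dots,N\}$ with $|T|=m$ and $|V|=n$. In~\cite{zhou} these sizes are written
$m^{tr}$ and $m^{val}$, and $N=m+n$. We allow any $N\ge m+n$, which also covers
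the use of fresh data for each splitting. Unless stated otherwise, the
splittings $(T_i,V_i)_{i=1}^U$ are fixed. Random splittings are taken
independent of $\mathcal D$ and are handled by conditioning.

Let $\ell(\lambda,\theta;z)$ and $h(\lambda,\theta;z)$ be the training and
validation losses, both measurable in $z$. Their averages over $T$ and $V$,
respectively, are $\hat{\mathcal R}^{tr}$ and $\hat{\mathcal R}^{val}$.

\subsection{Gradient-based HPO}

Fix $\lambda$ throughout. A sample enters the algorithms through three maps of
$\theta$:
\[
g_z=\nabla_\theta\ell,\qquad
A_z=[\,Q_z\ \ H_z\,]
=[\,\partial_\lambda\nabla_\theta\ell\ \ \ \nabla^2_\theta\ell\,],\qquad
y_z=\nabla_{(\lambda,\theta)}h.
\]
For a given splitting, $g$ and $A=[\,Q\ \ H\,]$ denote the averages of the first
two over $T$, and $y$ denotes the average of the third over $V$. A \emph{run} of
$(g,A,y)$, with step size $\alpha$ and $K\ge1$ steps, is a sequence
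$(\theta_k,J_k)\in\R^r\times\R^{r\times p}$ satisfying
\begin{equation}\label{eq:run}
\theta_{k+1}=\theta_k-\alpha g(\theta_k),\qquad
J_{k+1}=J_k-\alpha A(\theta_k)P_k,\qquad
P_k=\begin{bmatrix}I_p\\ J_k\end{bmatrix}.
\end{equation}
Its \emph{output} is $P_K^\top y(\theta_K)$.

By the chain rule, the ITD estimate $G$ is the output of the run started at
$(\theta_0,0)$, where $\theta_0$ is a fixed vector. By the implicit function
theorem, the exact hypergradient is
\[
G^*=P^{*\top}y(\theta^*),\qquad
P^*=\begin{bmatrix}I_p\\ J^*\end{bmatrix},\qquad
J^*=-H(\theta^*)^{-1}Q(\theta^*).
\]
Since $g(\theta^*)=0$ and $A(\theta^*)P^*=0$, the constant sequence
$(\theta^*,J^*)$ is also a run, and its output is $G^*$.

For AID, split $y=(y^\lambda,y^\theta)$ into its two blocks. Arbitrary
measurable solvers, with relative tolerances $\rho$ and $\varepsilon$, return
$\hat\theta$ and $\hat v$ such that
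\begin{equation}\label{eq:solver}
\nm{\hat\theta-\theta^*}\le\rho\nm{\theta^*},\qquad
\nm{\hat v-v}\le\varepsilon\nm v,\qquad
v=H(\hat\theta)^{-1}y^\theta(\hat\theta).
\end{equation}
These tolerances are the rates in Assumption 4 of~\cite{zhou}. The estimate is
$G^{\rm AID}=y^\lambda(\hat\theta)-Q(\hat\theta)^\top\hat v$.

The averages of $G$, $G^{\rm AID}$ and $G^*$ over the $U$ splittings are written
$\widehat G$, $\widehat G^{\rm AID}$ and $\widehat G^*$. The target
$\target=\E G^*$ is the same for every splitting.

\section{Revisiting Hypergradient Estimation From a Perturbation Perspective}
\label{sec:main}

\subsection{The Claimed Error Bounds}

The following condition collects Assumptions 2 and 3 of~\cite{zhou}.

\begin{assumption}\label{as:base}
For every $z$, the loss $\ell$ is twice continuously differentiable and
$\mu$-strongly convex in $\theta$. As functions of $(\lambda,\theta)$, the loss
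$h$ is $M$-Lipschitz, and $\nabla\ell$ and $\nabla h$ are $L$-Lipschitz.
\end{assumption}

We take $0<\alpha<2/L$ and $q=\max\{1-\alpha\mu,\alpha L-1\}$, with $q\in(0,1)$
as in~\cite{zhou}. Then $\nm{I-\alpha H}\le q$ whenever
$\mu I\preceq H\preceq LI$. Under Assumption~\ref{as:base}, Theorems 10 and 14
of~\cite{zhou} assert that
\begin{align}
\E\nm{\widehat G-\target}^2
&\le\sup_iB_{{\rm ITD},i}^2
+\frac{2M^2}{U}\Big(\frac{(1+L/\mu)^2}{m}+\frac1n\Big),\label{eq:claim}\\
\E\nm{\widehat G^{\rm AID}-\target}^2
&\le\sup_iB_{{\rm AID},i}^2
+\frac1U\Big(\frac{12L^2M^2}{\mu^2m}
+\frac{2M^2(1+4L^2/\mu^2)}{n}\Big).\label{eq:claimaid}
\end{align}
Here, on each splitting,
\[
B_{\rm ITD}=\Big(2LC_1\Big(1+\frac{C_2}{1-q}\Big)\Big(1+\frac{MK}{q}\Big)
+\frac{MC_2}{1-q}\Big)q^K,
\]
where $C_1\ge\nm{\theta^*}$ and
$C_2\ge\sup_{\nm\theta\le2C_1}\alpha\nm{Q(\theta)}$ do not depend on $K$. The
term $B_{\rm AID}$ is a linear combination of $\rho$ and $\varepsilon$ whose
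coefficients depend only on $C_1,C_2,M,L,\mu$. Both terms depend on the data.
Our counterexamples apply whether they are averaged or maximized over datasets.

\subsection{A Close Look at the Claimed Variance Terms}

Let $p=r=1$ and $\lambda=\theta_0=0$, and let $z$ be uniform on $\{-1,1\}$. Take
$\mu=M=1$, $L=5$ and $\alpha=1/3$. Let AID use $\hat\theta=\theta_K$ and solve
its scalar equation exactly, so that $\rho=q^K$ and $\varepsilon=0$. There are
finitely many datasets, so the claimed bias terms vanish uniformly as
$K\to\infty$. In the examples below both estimates converge to $G^*$. Hence
\eqref{eq:claim} and \eqref{eq:claimaid} would imply, respectively,
\begin{equation}\label{eq:limit}
\mathcal E\le\frac1U\Big(\frac{72}{m}+\frac2n\Big),\qquad
\mathcal E\le\frac1U\Big(\frac{300}{m}+\frac{202}{n}\Big),\qquad
\text{where }\mathcal E=\E\nm{\widehat G^*-\target}^2.
\end{equation}

\begin{proposition}\label{prop:false}
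Each of the following problems satisfies Assumption~\ref{as:base} with these
constants.\footnote{The formula in Assumption 2 of~\cite{zhou} can be read as
joint strong convexity in $(\lambda,\theta)$. Adding $\lambda^2$ to each
training loss achieves this and leaves $G^*$ unchanged. Only the numerical
constants and thresholds are affected.}
\begin{enumerate}
\item[(a)] Let $\ell=\frac12(\theta-2\lambda)^2$ and $h=z\sin\theta$. Then
$\mathcal E\ge4/N$ for all splittings, and $\mathcal E=4/(Un)$ when the sets
$V_i$ are disjoint.
\item[(b)] Let $U=1$, let $m$ be odd, and put $s=\pi m/2$. For
$\ell=\frac12(\theta-\lambda-sz)^2$ and $h=\cos\theta$, we have $\mathcal E=1$.
\item[(c)] Let $U=1$, let $m$ be odd, and put $s=\pi m$. For
$\ell=\theta^2-z\theta+s^{-2}\sin(s\lambda)\cos(s\theta)$ and $h=\sin\theta$, we
have $\mathcal E>1/6$.
\end{enumerate}
Consequently \eqref{eq:claim} and \eqref{eq:claimaid} are false, including for
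$U=1$.
\end{proposition}

\head{Remark.} In (a), take $m=80$, $n=20$ and $N=100$. Then
$\mathcal E\ge0.04$, while the bounds in \eqref{eq:limit} are $1/U$ and
$13.85/U$. They fail for $U\ge26$ and $U\ge347$. The proof of Lemma 9
in~\cite{zhou} treats splittings of one dataset as independent, which they are
not. Fresh data do not rescue \eqref{eq:claim}, since (a) also violates it for
every $U$ with disjoint splittings once $m>36n$. Here the validation noise is
multiplied by $J^*$, a factor that the claimed bound omits.

Examples (b) and (c) violate both bounds when $m$ and $n$ are large. The proof
of Lemma 7 in~\cite{zhou} divides a variance by $m$, although the hypergradient
is not an average over training samples. To obtain the rate $1/m$ we need the
following conditions.

\begin{assumption}\label{as:extra}
(i) For every $z$, the map $\theta\mapsto A_z(\theta)$ is $\tau$-Lipschitz.
(ii) For every $\theta$, the vector $g_z(\theta)$ is square integrable and
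$\Var g_z(\theta)\le\sigma^2$.
\end{assumption}

Both conditions are implicit in~\cite{zhou}. Condition (i) corresponds to
Assumption A(iii) of~\cite{grazzi20}, whose theorem is quoted in~\cite{zhou}
without it. Condition (ii), with $\sigma=M$, is asserted in the first lemma of
Appendix A.1 of~\cite{zhou}, but by (b) it does not follow from
Assumption~\ref{as:base}. Example (b) has $\tau=0$, and example (c) has
$\sigma=1$. Thus a variance bound that tends to zero as $m,n\to\infty$ can omit
neither $\sigma$ nor $\tau$.

\subsection{Theoretical Analysis of the Estimation Error}\label{sec:bounds}

Define
\[
\beta=\sup_{\theta,z}\nm{Q_z(\theta)},\qquad
\eta=\sup_\theta\nm{A_z(\theta)-\E A_z(\theta)}_2,\qquad
\nu=\frac{1-q}{\alpha}.
\]
These require no new hypothesis, since $\beta\le L$ and $\eta\le2L$. Also
$\nu=\mu$ whenever $\alpha\le2/(L+\mu)$. Put
\begin{equation}\label{eq:ab}
c=\sqrt{1+\beta^2/\nu^2},\qquad
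a=\frac c\nu\Big(L\sigma+M\eta+\frac{M\tau\sigma}{\nu}\Big),\qquad
b=cM.
\end{equation}
We will see that, in the norm $\nm\cdot_2$, one training sample moves $G$ by at
most $a/m$ and one validation sample moves it by at most $b/n$. Accordingly,
define
\begin{equation}\label{eq:W}
x_i=\frac am\mathbf 1_{T_i}+\frac bn\mathbf 1_{V_i}\in\R^N,\qquad
W=\Big\lVert\frac1U\sum_{i=1}^Ux_i\Big\rVert^2.
\end{equation}

\subsubsection{Corrected Bound for ITD Algorithm}

We bound the two terms of \eqref{eq:bv} in turn.

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{as:base} and~\ref{as:extra}(i), every dataset and
splitting satisfy
\[
\nm{G-G^*}\le B:=\Big(M\nm{J^*}+(1+\nm{J^*})\nm{\theta_0-\theta^*}
\Big(L+\frac{\alpha\tau MK}{q}\Big)\Big)q^K.
\]
\end{lemma}

\begin{lemma}\label{lem:var}
Under Assumptions~\ref{as:base} and~\ref{as:extra}, $\Var\widehat G\le W$ for
every $K$.
\end{lemma}

Together they give the main result.

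\begin{theorem}\label{thm:itd}
Under Assumptions~\ref{as:base} and~\ref{as:extra}, for every $K\ge1$ and any
$U$ splittings,
\[
\E\nm{\widehat G-\target}^2\le(\E B)^2+W.
\]
In particular, if the sets $T_i\cup V_i$ are disjoint, which includes the case
$U=1$, then
\[
\E\nm{\widehat G-\target}^2
\le(\E B)^2+\frac1U\Big(\frac{a^2}{m}+\frac{b^2}{n}\Big).
\]
\end{theorem}

\head{Remark.} As in \eqref{eq:claim}, the bias is $O(Kq^K)$, and the variance
term is independent of $K$ and of the dimensions. The supremum over splittings
is unnecessary, because the bias of the ensemble does not depend on $U$.

\subsubsection{Recovering the Original Bound for ITD Algorithm}

\begin{corollary}\label{cor:original}
Let Assumptions~\ref{as:base} and~\ref{as:extra} hold, with $\theta_0=0$ and
$\alpha\tau\le2L$. Then $B\le B_{\rm ITD}$. Suppose also that the sets
$T_i\cup V_i$ are disjoint and
\[
\alpha\le\frac{2}{L+\mu},\qquad\sigma\le M,\qquad\beta\le\mu,\qquad
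\eta+\frac{M\tau}{\mu}\le\mu.
\]
Then \eqref{eq:claim} holds, with its data-dependent first term taken in
expectation.
\end{corollary}

\head{Remark.} For example,
$\ell=\frac12\nm{\theta-z}^2+\frac12\nm{\theta-\lambda}^2$ has $\mu=2$,
$\beta=1$ and $\eta=\tau=0$. It meets the conditions on the loss when
$\Var z\le M^2$.

\subsubsection{Corrected Bound for AID Algorithm}

\begin{theorem}\label{thm:aid}
Under Assumptions~\ref{as:base} and~\ref{as:extra}, for any solvers satisfying
\eqref{eq:solver} and any $U$ splittings,
\[
\E\nm{\widehat G^{\rm AID}-\target}^2\le\big(\nm{B'}_2+\sqrt W\big)^2,
\qquad
B'=(1+\nm{J^*})\Big(L+\frac{M\tau}{\mu}\Big)\rho\nm{\theta^*}
+\frac{\beta M}{\mu}\varepsilon.
\]
\end{theorem}

\head{Remark.} This bound has a cross term, unlike \eqref{eq:claimaid}.
Condition \eqref{eq:solver} lets the solver error depend on the data in an
arbitrary way, so that error can contribute to the variance.

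\section{Theoretically Guided Choice of Splittings}\label{sec:design}

The splitting scheme enters the bounds only through $W$. Put
$W_1=a^2/m+b^2/n$ and $W_\infty=(a+b)^2/N$.

\begin{proposition}\label{prop:design}
Let Assumptions~\ref{as:base} and~\ref{as:extra} hold.
\begin{enumerate}
\item[(a)] Always $W_\infty\le W\le W_1$. For $U$-fold cross-validation,
$W=W_\infty$.
\item[(b)] For independent uniform splittings,
$\E W=W_1/U+(1-1/U)W_\infty$. For uniform splittings drawn without replacement,
the same expression is an upper bound.
\item[(c)] For independent uniform splittings, the exact hypergradient averaged
over all splittings of the observed data is estimated with error
\[
\E\big\lVert\widehat G-\E[G^*\mid\mathcal D]\big\rVert^2\le\E B^2+W_1/U.
\]
\end{enumerate}
\end{proposition}

\head{Remark.} Theorem~\ref{thm:itd} with part (b) is the corrected theorem in
the sampling model of~\cite{zhou}. Part (c) identifies a target for which the
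rate $1/U$ does hold on a single dataset. If $n\le m$, then
$W_1\le(N/n)W_\infty$, so $U\ge N/n$ random splittings already give
$\E W\le2W_\infty$. For a validation fraction of $20\%$ or $10\%$, this agrees
with the choices $U=5$ and $U=10$ recommended in~\cite{zhou}.

\section{An Instance of Sharpness}\label{sec:instance}

Let $p=r=1$ and $\lambda=0$, let $z$ be uniform on $\{-1,1\}$, and take
\[
\ell=\tfrac12\theta^2-z\lambda\theta,\qquad h=\sin\theta+z\lambda.
\]
With $L=5$ and $\alpha=1/3$, the assumptions hold with $\mu=\nu=\beta=\eta=1$,
$\sigma=\tau=0$ and $M=\sqrt2$. Thus $a=b=2$. Write $\bar z_T$ and $\bar z_V$
for the sample means over $T$ and $V$. Then $\theta^*=0$, $J^*=\bar z_T$ and
$G^*=\bar z_T+\bar z_V$. Hence
\[
\widehat G^*=\frac12\Big\langle\frac1U\sum_ix_i,\ (z_1,\dots,z_N)\Big\rangle,
\qquad
\lim_{K\to\infty}\E\nm{\widehat G-\target}^2=\Var\widehat G^*=\frac W4.
\]
So the dependence of Theorem~\ref{thm:itd} on $m$, $n$, $U$ and the overlaps is
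optimal up to a constant factor.

\section{Related Work}\label{sec:related}

\noindent\textbf{Hypergradient estimation.} The ensemble estimator and the
question studied here come from Zhou et al.~\cite{zhou}. We know of no other
proof or correction of their theorem. Lemma~\ref{lem:bias} and the deterministic
part of Theorem~\ref{thm:aid} are versions of the bounds of Grazzi et
al.~\cite{grazzi20}. We reprove them, and we follow that paper in tracking the
iterate error and the Jacobian error by two contractive recursions. Iutzeler,
Pauwels and Vaiter~\cite{iutzeler} study the Jacobian recursion under stochastic
perturbations. Grazzi, Pontil and Salzo~\cite{grazzi21} give a bias--variance
analysis of AID in which the randomness comes from stochastic solvers.

\head{Algorithmic stability.} Bounding the effect of one sample is the method of
Bousquet and Elisseeff~\cite{bousquet}. Hardt, Recht and Singer~\cite{hardt}
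obtain such bounds by comparing two gradient trajectories, and Bao et
al.~\cite{bao} apply this approach to HPO. We pass from stability to variance by
a standard form of the Efron--Stein inequality~\cite{efron,blm}. That inequality
has been applied to cross-validated risks, for example in~\cite{abou,bayle}.

\head{Variance of cross-validation.} It is well known that repeated splitting of
one dataset leaves a positive variance; see Nadeau and Bengio~\cite{nadeau} and
Arlot~\cite[Proposition 3]{arlot}. The lower bound in
Proposition~\ref{prop:false}(a) is an instance of this fact. O'Connell and
Speiser~\cite{oconnell} express the variance of a cross-validated metric through
the training and validation weights of each observation, and show that balanced
folds are optimal at first order. The quantity $W$ is built from the same
weights, and Proposition~\ref{prop:design} parallels their conclusions. What we
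add is an explicit finite-sample bound for hypergradients that is uniform in $K$
and has no higher-order remainder.

\section{Conclusion}\label{sec:conclusion}

The ensemble error bounds of~\cite{zhou} fail as stated. Their bias--variance
form can be retained once we account for overlapping splittings, the noise of
the training gradient and the smoothness of the second derivatives. Both terms
then follow from one comparison of two runs.

\head{Limitations and future work.} We do not claim that $a$ has the best
dependence on the condition number, or that the conditions of
Corollary~\ref{cor:original} are necessary. Our bounds concern a fixed $\lambda$
and a strongly convex inner problem. The training error analysis in Section 7
of~\cite{zhou} uses \eqref{eq:claim}, and we have not attempted to repair it.

\begin{thebibliography}{99}
\small
\bibitem{zhou} Y. Zhou, J. Shu, J. Liu and D. Meng. Understanding the
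generalization of bilevel programming in hyperparameter optimization: a tale of
bias-variance decomposition. arXiv:2602.17947, 2026.
\bibitem{grazzi20} R. Grazzi, L. Franceschi, M. Pontil and S. Salzo. On the
iteration complexity of hypergradient computation. \emph{ICML}, 2020.
arXiv:2006.16218.
\bibitem{ji} K. Ji, J. Yang and Y. Liang. Bilevel optimization: convergence
analysis and enhanced design. \emph{ICML}, 2021.
\bibitem{iutzeler} F. Iutzeler, E. Pauwels and S. Vaiter. Derivatives of
stochastic gradient descent in parametric optimization. arXiv:2405.15894, 2024.
\bibitem{grazzi21} R. Grazzi, M. Pontil and S. Salzo. Convergence properties of
stochastic hypergradients. \emph{AISTATS}, 2021. arXiv:2011.07122.
\bibitem{bousquet} O. Bousquet and A. Elisseeff. Stability and generalization.
\emph{J. Mach. Learn. Res.} 2:499--526, 2002.
\bibitem{hardt} M. Hardt, B. Recht and Y. Singer. Train faster, generalize
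better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{bao} F. Bao, G. Wu, C. Li, J. Zhu and B. Zhang. Stability and
generalization of bilevel programming in hyperparameter optimization.
\emph{NeurIPS}, 2021. arXiv:2106.04188.
\bibitem{efron} B. Efron and C. Stein. The jackknife estimate of variance.
\emph{Ann. Statist.} 9:586--596, 1981.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}, Chapter 3. Oxford University Press, 2013.
\bibitem{abou} K. Abou-Moustafa and C. Szepesv\'ari. An a priori exponential
tail bound for $k$-folds cross-validation. arXiv:1706.05801, 2017.
\bibitem{bayle} P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation
confidence intervals for test error. arXiv:2007.12671, 2020.
\bibitem{nadeau} C. Nadeau and Y. Bengio. Inference for the generalization
error. \emph{Mach. Learn.} 52:239--281, 2003.
\bibitem{arlot} S. Arlot. Cross-validation (in French). arXiv:1703.03167, 2017.
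\bibitem{oconnell} N. S. O'Connell and J. L. Speiser. A theory of
cross-validation variance. arXiv:2611.14463, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorems in Section~\ref{sec:bounds}}

\subsection{Two auxiliary lemmas}\label{app:aux}

\begin{lemma}[Comparison]\label{lem:compare}
Let Assumptions~\ref{as:base} and~\ref{as:extra}(i) hold, and let
$(\theta_k,J_k)$ be the ITD run on a splitting. Let $(\theta_k',J_k')$ be a run
of any maps $(g',A',y')$, with output $G'$ and with $\nm{P_k'}\le\gamma$ for all
$k$. Put $e_k=\nm{\theta_k-\theta_k'}$ and $d_k=\nm{J_k-J_k'}$. Then
\begin{align}
e_{k+1}&\le qe_k+\alpha\nm{(g-g')(\theta_k')},\label{eq:e}\\
d_{k+1}&\le qd_k+\alpha\gamma\big(\tau e_k+\nm{(A-A')(\theta_k')}\big),
\label{eq:d}\\
\nm{G-G'}&\le Md_K+\gamma\big(Le_K+\nm{(y-y')(\theta_K')}\big).\label{eq:G}
\end{align}
\end{lemma}

\noindent\textbf{Proof.} The map $\theta\mapsto\theta-\alpha g(\theta)$ has
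Jacobian $I-\alpha H$, so it is $q$-Lipschitz. This gives \eqref{eq:e}.
Subtracting the two runs, we have
\begin{align}
J_{k+1}-J_{k+1}'&=(I-\alpha H(\theta_k))(J_k-J_k')
-\alpha\big(A(\theta_k)-A'(\theta_k')\big)P_k',\notag\\
G-G'&=(P_K-P_K')^\top y(\theta_K)
+(P_K')^\top\big(y(\theta_K)-y'(\theta_K')\big).\label{eq:output}
\end{align}
Now \eqref{eq:d} and \eqref{eq:G} follow, because $A$ is $\tau$-Lipschitz, $y$
is $L$-Lipschitz and $\nm y\le M$.\hfill$\square$

\begin{lemma}[Efron--Stein]\label{lem:es}
Let $X,X^{(1)},\dots,X^{(N)}$ be square-integrable vector functions of
$\mathcal D$, where $X^{(j)}$ does not depend on $z_j$. Then
$\Var X\le\sum_j\nm{X-X^{(j)}}_2^2$.
\end{lemma}

\noindent\textbf{Proof.} The operators
$\Delta_j=\E[\,\cdot\mid z_1,\dots,z_j]-\E[\,\cdot\mid z_1,\dots,z_{j-1}]$ are
mutually orthogonal projections in $L^2$, and $\sum_j\Delta_jX=X-\E X$.
Independence gives $\Delta_jX^{(j)}=0$. Hence
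$\Var X=\sum_j\nm{\Delta_j(X-X^{(j)})}_2^2\le\sum_j\nm{X-X^{(j)}}_2^2$.
\hfill$\square$

\subsection{Proof of the error bound for ITD}\label{app:itd}

\noindent\textbf{Proof of Lemma~\ref{lem:bias}.} Apply Lemma~\ref{lem:compare}
to the constant run $(\theta^*,J^*)$ of the same maps $(g,A,y)$, with
$\gamma=1+\nm{J^*}$. By \eqref{eq:e} and \eqref{eq:d},
\[
e_k\le q^ke_0,\qquad d_K\le q^K\nm{J^*}+\alpha\gamma\tau Kq^{K-1}e_0.
\]
Substituting in \eqref{eq:G} gives $\nm{G-G^*}\le B$.\hfill$\square$

\head{Proof of Lemma~\ref{lem:var}.} Since $1-q=\alpha\nu$, induction shows that
for $\delta\ge0$,
\begin{equation}\label{eq:geo}
u_0=0\ \text{ and }\ u_{k+1}\le qu_k+\alpha\delta\ \text{ for all }k
\quad\Longrightarrow\quad u_k\le\delta/\nu\ \text{ for all }k.
\end{equation}
Fix an index $j$ and a splitting $(T_i,V_i)$, with ITD output $G_i$. In the
averages that define $(g,A,y)$, replace each occurrence of $g_{z_j}$, $A_{z_j}$
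or $y_{z_j}$ by the corresponding pointwise mean $\E g_z$, $\E A_z$ or $\E y_z$.
Call the resulting maps $(g',A',y')$. Run them from $(\theta_0,0)$, and call the
output $G_i^{(j)}$. This entire run does not depend on $z_j$.

Averaging preserves the bounds $\mu I\preceq H'\preceq LI$ and
$\nm{Q'}\le\beta$, so $\nm{J_{k+1}'}\le q\nm{J_k'}+\alpha\beta$. By
\eqref{eq:geo}, $\nm{P_k'}^2=1+\nm{J_k'}^2\le c^2$. Thus
Lemma~\ref{lem:compare} applies with $\gamma=c$ and $e_0=d_0=0$.

Suppose that $j\in T_i$. Then $y'=y$, $g-g'=(g_{z_j}-\E g_z)/m$ and
$A-A'=(A_{z_j}-\E A_z)/m$. Since $\theta_k'$ is independent of $z_j$,
conditioning on the other samples gives
\[
\nm{(g-g')(\theta_k')}_2\le\frac\sigma m,\qquad
\nm{(A-A')(\theta_k')}_2\le\frac\eta m.
\]
Take the norm $\nm\cdot_2$ in \eqref{eq:e}--\eqref{eq:G} and use \eqref{eq:geo}
twice. We obtain, in turn,
\[
\nm{e_k}_2\le\frac{\sigma}{\nu m},\qquad
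\nm{d_k}_2\le\frac{c}{\nu m}\Big(\frac{\tau\sigma}{\nu}+\eta\Big),\qquad
\nm{G_i-G_i^{(j)}}_2\le M\nm{d_K}_2+cL\nm{e_K}_2\le\frac am.
\]

Suppose that $j\in V_i$. Then $e_k=d_k=0$ and $y-y'=(y_{z_j}-\E y_z)/n$. As
$\Var y_z(\theta)\le M^2$ for every $\theta$, the same conditioning in
\eqref{eq:G} gives $\nm{G_i-G_i^{(j)}}_2\le cM/n=b/n$. For all other $j$, we
have $G_i^{(j)}=G_i$.

In every case $\nm{G_i-G_i^{(j)}}_2\le x_{ij}$, the $j$th coordinate of $x_i$.
Lemma~\ref{lem:es} with $X^{(j)}=\frac1U\sum_iG_i^{(j)}$ and the triangle
inequality now give
\[
\Var\widehat G\le\sum_{j=1}^N\Big(\frac1U\sum_{i=1}^Ux_{ij}\Big)^2=W.
\tag*{$\square$}
\]

\head{Proof of Theorem~\ref{thm:itd}.} The $G_i$ have a common law, so
$\nm{\E\widehat G-\target}=\nm{\E(G-G^*)}\le\E B$ by Lemma~\ref{lem:bias}.
Insert this and Lemma~\ref{lem:var} in \eqref{eq:bv}. For disjoint splittings
the $x_i$ are orthogonal, and each has squared norm $a^2/m+b^2/n$.
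\hfill$\square$

\subsection{Proof of the original bound and of the bound for AID}

The identity $J^*=(I-\alpha H(\theta^*))J^*-\alpha Q(\theta^*)$ gives
\begin{equation}\label{eq:Jstar}
\nm{J^*}\le\frac{\alpha\nm{Q(\theta^*)}}{1-q}\le\frac\beta\nu.
\end{equation}
Strong convexity gives $\nm{\theta_0-\theta^*}\le\nm{g(\theta_0)}/\mu$, which is
square integrable. Hence $\nm{B'}_2$ is finite and $\nm B_2=O(Kq^K)$.

\head{Proof of Corollary~\ref{cor:original}.} We have
$\nm{\theta_0-\theta^*}\le C_1$, and $\nm{J^*}\le C_2/(1-q)$ by
\eqref{eq:Jstar}. Also $L+\alpha\tau MK/q\le2L(1+MK/q)$. Thus
$B\le B_{\rm ITD}$, and so $(\E B)^2\le\E\sup_iB_{{\rm ITD},i}^2$. The remaining
conditions give $\nu=\mu$ and $c\le\sqrt2$. Therefore $b\le\sqrt2M$ and
\[
a\le\frac{\sqrt2M}{\mu}\Big(L+\eta+\frac{M\tau}{\mu}\Big)
\le\sqrt2M\Big(1+\frac L\mu\Big).
\]
The second bound of Theorem~\ref{thm:itd} now gives \eqref{eq:claim}.
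\hfill$\square$

\head{Proof of Theorem~\ref{thm:aid}.} Since
$\nm{\widehat G-\widehat G^*}_2\le\nm B_2\to0$, letting $K\to\infty$ in
Theorem~\ref{thm:itd} gives $\nm{\widehat G^*-\target}_2\le\sqrt W$. By the
triangle inequality, it remains to show that $\nm{G^{\rm AID}-G^*}\le B'$ on
each splitting.

Put $e=\nm{\hat\theta-\theta^*}$ and $J=-H(\hat\theta)^{-1}Q(\hat\theta)$, and
form $P$ from $J$ as in \eqref{eq:run}. From
$A(\hat\theta)P=0=A(\theta^*)P^*$ we get
\[
H(\hat\theta)(J-J^*)=\big(A(\theta^*)-A(\hat\theta)\big)P^*,
\qquad\text{so}\qquad\nm{J-J^*}\le\nm{P^*}\tau e/\mu.
\]
Subtracting as in \eqref{eq:output} gives
$\nm{P^\top y(\hat\theta)-G^*}\le\nm{P^*}(L+M\tau/\mu)e$. Finally,
$G^{\rm AID}-P^\top y(\hat\theta)=Q(\hat\theta)^\top(v-\hat v)$ has norm at most
$\beta\varepsilon M/\mu$. Add these two bounds, and use
$e\le\rho\nm{\theta^*}$ and $\nm{P^*}\le1+\nm{J^*}$.\hfill$\square$

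\section{Proof of the Propositions}

\noindent\textbf{Proof of Proposition~\ref{prop:false}.} Each validation loss
and its gradient are $1$-Lipschitz. In (a) and (b), $\partial_\theta^2\ell=1$,
and the full Hessian of $\ell$ has norm $5$ and $2$, respectively. In (c), the
Hessian of the trigonometric term has eigenvalues $-\sin(s\lambda\pm s\theta)$.
Hence $\partial_\theta^2\ell\ge1$, and the full Hessian has norm at most $3$.
This verifies Assumption~\ref{as:base}.

Assumption~\ref{as:extra}(i) holds with $\tau=0$ in (a) and (b), and with
$\tau=s$ in (c). So $G\to G^*$ as $K\to\infty$ by Lemma~\ref{lem:bias}, and
$G^{\rm AID}\to G^*$ by continuity. This justifies the passage to
\eqref{eq:limit}.

(a) Here $\theta^*=0$, $J^*=2$ and $G^*=2\bar z_V$, so $\target=0$. We have
$\widehat G^*=2\sum_jt_jz_j$, where $t_j=|\{i:j\in V_i\}|/(Un)$ and
$\sum_jt_j=1$. Therefore $\mathcal E=4\sum_jt_j^2\ge4/N$. For disjoint $V_i$,
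$\sum_jt_j^2=1/(Un)$.

For the other two parts let $S=\sum_{j\in T}z_j$. This is an odd integer with a
symmetric law, so $\sin^2(\pi S/2)=1$ and every odd function of $S$ has mean
zero.

(b) Here $\theta^*=\pi S/2$, $J^*=1$ and $G^*=-\sin(\pi S/2)$. Thus $\target=0$
and $\mathcal E=1$.

(c) At $\lambda=0$ we have $g_z=2\theta-z$, $H=2$ and $Q=-\sin(s\theta)$. Hence
$\theta^*=S/(2m)$ and $G^*=\frac12\sin(\pi S/2)\cos(S/(2m))$. Thus $\target=0$
and $\mathcal E\ge\frac14\cos^2(\frac12)>\frac16$.

Both bounds in \eqref{eq:limit} tend to zero as $m,n\to\infty$, so each of (b)
and (c) contradicts them.\hfill$\square$

\head{Proof of Proposition~\ref{prop:design}.} (a) Every $x_i$ has squared norm
$W_1$ and coordinate sum $a+b$. Convexity gives $W\le W_1$, and the
Cauchy--Schwarz inequality gives $W\ge W_\infty$. In $U$-fold cross-validation,
$N=Un$ and $m=(U-1)n$, and each index is used once for validation and $U-1$
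times for training. So every coordinate of $\frac1U\sum_ix_i$ equals $(a+b)/N$.

(b) The case $U=1$ is immediate. For $U\ge2$, expanding the square gives
$\E W=W_1/U+(1-1/U)\E\langle x_1,x_2\rangle$. For independent splittings,
$\E\langle x_1,x_2\rangle=\nm{\E x_1}^2=W_\infty$. When the two splittings
coincide, the inner product takes its largest possible value $W_1$. Conditioning
them to differ therefore cannot increase its mean.

(c) Given $\mathcal D$, the $G_i$ are independent and identically distributed.
The conditional error is therefore
\[
\big\lVert\E[G-G^*\mid\mathcal D]\big\rVert^2+\frac1U\Var(G\mid\mathcal D).
\]
The first term has mean at most $\E B^2$, by Jensen's inequality and
Lemma~\ref{lem:bias}. For the second,
$\E\Var(G\mid\mathcal D)\le\Var G\le W_1$, by Lemma~\ref{lem:var} with $U=1$ and
because $G$ has the same law for every splitting.\hfill$\square$

\end{document}
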